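\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=27mm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\begin{document}
\title{Near-Optimal DC Algorithms for Sparse Optimization\\ over General Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
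We study the quadratic DC (Difference of Convex functions) penalty of Tono, Takeda and Gotoh for minimizing a smooth loss over the $k$-sparse points of a closed convex set. Their Proximal DC Algorithm (PDCA) reaches an $\eps$-stationary point in $O(\eps^{-2})$ steps. They left open whether acceleration gives a better rate on this nonconvex problem. We show that it does for every convex loss and every convex set: an accelerated PDCA needs $O(k^{1/4}\eps^{-3/2})$ gradients and projections, in any dimension. We also determine the best possible rate. Let $\kappa=\rho R/\eps$, where $R$ bounds the initial level set and the penalty parameter $\rho$ is at least half the smoothness constant of the loss. For $\log\kappa\lesssim k\lesssim\kappa^2/\log^2\kappa$, the deterministic oracle complexity is
\[
\min\{k^{3/2}\kappa,\ k^{1/4}\kappa^{3/2}\}
\]
up to powers of $\log\kappa$. The second term is attained by the accelerated PDCA and the first by a cutting-plane variant.
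\end{abstract}

\section{Introduction}
\subsection{Background}

Sparse models often come with convex side constraints, such as budgets, signs or risk limits. Projection onto the $k$-sparse vectors is easy, and projection onto the convex set is often easy, but projection onto their intersection is hard in general. Building on \cite{GTT}, Tono, Takeda and Gotoh \cite{TTG} separated the two sets by a quadratic DC penalty. Each step of their Proximal DC Algorithm (PDCA) uses one gradient of the loss and one projection onto the convex set.

For PDCA they showed that the smallest squared step among the first $t$ is $O(1/t)$ \cite[Theorem 4]{TTG}. Their main result concerns an accelerated version, APDCA, and says that its accumulation points are stationary \cite[Theorem 5]{TTG}. They obtain an accelerated rate only when the whole objective is convex \cite[Remark 1]{TTG}, which excludes the sparsity penalty. Their conclusion singles out such a rate for the nonconvex problem as the main open question.

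Much of the later progress is asymptotic. For the extrapolated PDCA, convergence of the whole sequence and local rates follow from the Kurdyka--{\L}ojasiewicz property \cite{WCP,LPT}. Alcantara and Lee \cite{AL1,AL2} use the fact that the sparse vectors form a finite union of subspaces, and obtain fast convergence once a subspace has been identified. The global analyses of the DC algorithm in \cite{AKZ,RPG,GT} give bounds of order $\eps^{-2}$. We know of no earlier bound with a smaller exponent, and constants polynomial in the problem size, for the penalized problem over a general convex set.

\subsection{Contributions}

Let $\rho$ be the penalty parameter, $R$ the radius of a ball containing the initial level set, and $\kappa=\rho R/\eps$. Table~\ref{tab} summarizes the results for a convex loss whose gradient is $2\rho$-Lipschitz. This condition on the gradient holds for all large $\rho$, the regime in which the penalty enforces sparsity \cite[Theorem 1]{TTG}.

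\begin{table}[h]
\centering
\caption{Oracle calls needed for an $\eps$-stationary point. No bound depends on the dimension.}\label{tab}
\medskip
\begin{tabular}{|l|l|}\hline
PDCA \cite[Theorem 4]{TTG}, with initial gap $O(\rho R^2)$ & $O(\kappa^2)$\\\hline
Accelerated PDCA (Theorem~\ref{thm:acc}) & $O(k^{1/4}\kappa^{3/2})$\\
Cutting-plane variant (Theorem~\ref{thm:cut}) & $O(k^{3/2}\kappa\log^3\kappa)$\\
Every deterministic method (Theorem~\ref{thm:lower}) &
$\Omega\big(\min\{k^{3/2}\kappa,k^{1/4}\kappa^{3/2}\}/\log^{5/2}\kappa\big)$\\\hline
\end{tabular}
\end{table}

In terms of the squared PDCA step, the rate $O(1/t)$ improves to $O(t^{-4/3})$ with momentum, and to $O(t^{-2})$ up to logarithms with cutting planes. The lower bound matches the better of the two methods in both $k$ and $\kappa$. Theorem~\ref{thm:acc} holds for all $\rho>0$ and also for nonconvex losses. In that case a term of order $\eps^{-2}$ remains, with a coefficient that vanishes as the loss becomes convex.

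Section~\ref{sec:pre} fixes the problem and the stationarity measure. Section~\ref{sec:pieces} reduces the problem to a sequence of smooth subproblems. Section~\ref{sec:acc} gives the two algorithms, and Section~\ref{sec:lower} the lower bound. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Problem settings}

Let $C\subseteq\R^n$ be closed and convex, with indicator function $I_C$ and normal cone $N_C$, and let $1\le k<n$. The norm $\|\cdot\|$ is Euclidean. For an index set $T$, the vector $x_T$ agrees with $x$ on $T$ and is zero elsewhere. We write $\cT(x)$ for the family of sets $T$ of size $k$ such that $|x_i|\ge|x_j|$ whenever $i\in T$ and $j\notin T$.

The penalized form of $\min\{\phi(x):\|x\|_0\le k,\ x\in C\}$ introduced in \cite{TTG} is
\begin{equation}\label{eq:P}
\min_{x\in\R^n}F(x):=\phi(x)+\rho\Big(\|x\|^2-\max_{|T|=k}\|x_T\|^2\Big)+I_C(x),\qquad\rho>0.
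\end{equation}
We work under the hypotheses of that paper.

\begin{assumption}\label{as}
\begin{enumerate}[(a)]
\item The gradient of $\phi:\R^n\to\R$ is $L_\phi$-Lipschitz.
\item The projection $\proj_C$ is available.
\item $\phi+I_C$ is coercive, and $C$ contains a $k$-sparse point.
\end{enumerate}
\end{assumption}

An \emph{oracle call} at $x\in\R^n$ returns $\phi(x)$, $\nabla\phi(x)$ and $\proj_C(x)$. Fix $m\in[0,L_\phi]$ such that $\phi+\frac m2\|\cdot\|^2$ is convex. The value $m=L_\phi$ is always allowed, and $m=0$ means that $\phi$ is convex. The portfolio and regression problems in \cite[Examples 2 and 3]{TTG} have $m=0$.

Given a starting point $x^{(0)}\in C$, let $R>0$ be such that $\|x\|\le R$ whenever $F(x)\le F(x^{(0)})$. Put
\[
L=L_\phi+2\rho,\qquad F^*=\min F,\qquad\Delta=F(x^{(0)})-F^*,\qquad\kappa=\rho R/\eps .
\]
All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

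\begin{definition}\label{def}
A point $x\in C$ is \emph{$\eps$-stationary} if there are $y\in\R^n$ and $T\in\cT(y)$ with
\[
2\rho\|x-y\|\le\eps,\qquad\dist\big(0,\nabla\phi(x)+2\rho y_{T^c}+N_C(x)\big)\le\eps .
\]
We call $(y,T)$ a \emph{witness}.
\end{definition}

The vectors $2\rho y_{T^c}$, $T\in\cT(y)$, are the limiting subgradients of the penalty at $y$. So this is $(\eps,\eps/(2\rho),0)$-stationarity in the sense of \cite[Definition 1]{ZMPT}. A $0$-stationary point is stationary in the sense of \cite{TTG}.

\subsection{Existing approaches}

For $|T|=k$ let
\[
f_T(x)=\phi(x)+\rho\|x_{T^c}\|^2,\qquad F_T=f_T+I_C .
\]
Then $\nabla f_T$ is $L$-Lipschitz and $F=\min_TF_T$. The minimum at $x$ is attained by every $T\in\cT(x)$. The PDCA step of \cite{TTG} from a point $y$ can be written as
\begin{equation}\label{eq:pdca}
y^+=\proj_C\big(y-\nabla f_T(y)/L\big),\qquad T\in\cT(y).
\end{equation}
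PDCA takes this step from the current iterate. APDCA also takes it from an extrapolated point, which may lie outside $C$. Both are analyzed through $\|y^+-y\|$, and Definition~\ref{def} measures the same quantity.

\begin{proposition}\label{prop:equiv}
If $L\|y^+-y\|\le\eps/2$, then $y^+$ is $\eps$-stationary. Conversely, if $(y,T)$ is a witness for an $\eps$-stationary point and $L_\phi\le2\rho$, then $L\|y^+-y\|\le7\eps$.
\end{proposition}
\begin{proof}
The vector $\nu=L(y-y^+)-\nabla f_T(y)$ lies in $N_C(y^+)$, and
$\|\nabla\phi(y^+)+2\rho y_{T^c}+\nu\|\le2L\|y^+-y\|$. This gives the first claim. For the second, take $\nu\in N_C(x)$ attaining the distance in Definition~\ref{def}. Since $x=\proj_C(x+\nu/L)$, nonexpansiveness gives $\|y^+-x\|\le2\|y-x\|+\eps/L$. Hence $L\|y^+-y\|\le3L\|y-x\|+\eps\le7\eps$.
\end{proof}

Thus PDCA needs $O(1+L\Delta/\eps^2)$ calls.

Our method alternates between selecting a set $T$ and minimizing for that set, as hard thresholding pursuit does \cite{Fou,YLZ}. Lu \cite{Lu} bounded the number of support changes in $\ell_0$-regularized problems, where each change brings a fixed decrease. No such fixed decrease is available in \eqref{eq:P}. Comparisons between a current and an optimal support, like Lemma~\ref{lem:gap} below, are familiar from \cite{SSZ,JTK}, where they give approximation guarantees with a relaxed sparsity level.

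\section{Piecewise structure of the DC penalty}\label{sec:pieces}
\subsection{Main idea}

Suppose that $x$ nearly minimizes $F_T$, and let
\[
\tau_T(x)=\max_{j\notin T}|x_j|.
\]
We show that, for a convex loss, the gap to the \emph{global} minimum is at most proportional to $\tau_T(x)$, up to a small error. If $x$ is not nearly stationary, the gain from replacing $T$ is at least proportional to $\tau_T(x)$. So each replacement removes a fixed fraction of the gap. The gain is realized without moving $x$, which is why nothing is required of the geometry of $C$.

Let $\lambda$ be the $k$-th largest of $|x_1|,\dots,|x_n|$. Define $\clip_T(x)$ by changing $|x_i|$ to $\max\{|x_i|,\lambda\}$ for $i\in T$ and to $\min\{|x_i|,\lambda\}$ for $i\notin T$. Signs are kept, and zero counts as positive. Then $T\in\cT(\clip_T(x))$. Put
\[
\delta_T(x)=\|x-\clip_T(x)\|.
\]

\begin{lemma}\label{lem:gain}
For $x\in C$ and $|T|=k$,
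\[
F_T(x)-F(x)\ge\rho\,\delta_T(x)\max\{\delta_T(x),\ \tau_T(x)/2\}.
\]
\end{lemma}
\begin{proof}
Let $y=\clip_T(x)$, $\delta=\delta_T(x)$ and $T'\in\cT(x)$. The vectors $x$ and $y$ agree outside $T\triangle T'$. Since $|T'\setminus T|=|T\setminus T'|$,
\[
\frac{F_T(x)-F(x)}\rho
=\sum_{i\in T'\setminus T}(x_i^2-\lambda^2)+\sum_{i\in T\setminus T'}(\lambda^2-x_i^2)
=\sum_i|x_i-y_i|\,(\lambda+|x_i|).
\]
As $\lambda+|x_i|\ge\max\{\lambda,|x_i-y_i|\}$, the last sum is at least $\delta\max\{\lambda,\delta\}$. Finally, $\tau_T(x)\le\lambda+\delta\le2\max\{\lambda,\delta\}$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $\|x\|\le R$ and $\dist(0,\partial F_T(x))\le\eps/2$. With $B=\eps R+2mR^2$,
\[
F_T(x)-F^*\le B+\rho R\min\{R,\ 2\sqrt k\,\tau_T(x)\}.
\]
\end{lemma}
\begin{proof}
Let $x^*$ minimize $F$, let $T^*\in\cT(x^*)$, and put $S=T^*\setminus T$. Then $F_T(x^*)\le F^*+\rho\|x^*_S\|^2$. Convexity of $\phi+\frac m2\|\cdot\|^2+I_C$ and the bound $\|x^*-x\|\le2R$ give
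\[
F_T(x^*)\ge F_T(x)-B+\rho\|(x^*-x)_{T^c}\|^2 .
\]
Since $S\subseteq T^c$, we get
\[
F_T(x)-F^*\le B+\rho\big(\|x_S^*\|^2-\|x^*_S-x_S\|^2\big).
\]
The bracket is at most $R^2$. It is also at most $2\ip{x_S}{x_S^*}\le2\sqrt k\,\tau_T(x)R$.
\end{proof}

\subsection{Outer algorithm}

Algorithm~\ref{alg:outer} uses a subroutine which, given $T$ and $z\in C$, returns a point $x$ with
\begin{equation}\label{eq:inner}
F_T(x)\le F_T(z),\qquad\dist(0,\partial F_T(x))\le\eps/2 .
\end{equation}

\begin{algorithm}[h]
\caption{Stagewise DC algorithm for \eqref{eq:P}}\label{alg:outer}
\begin{algorithmic}
\STATE $z=x^{(0)}$.
\FOR{$p=0,1,\dots$}
\STATE Choose $T_p\in\cT(z)$ and compute $x_p$ satisfying \eqref{eq:inner} for $(T_p,z)$.
\STATE If $\delta_{T_p}(x_p)\le\eps/(4\rho)$, return $x_p$. Otherwise set $z=x_p$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:outer}
Algorithm~\ref{alg:outer} stops at some stage $P$. The point $x_P$ is $\eps$-stationary and $F(x_P)\le F(x^{(0)})$. The decreases $D_p=F_{T_p}(x_p)-F_{T_{p+1}}(x_{p+1})$, $0\le p<P$, satisfy
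\begin{equation}\label{eq:sums}
D_p\ge\frac{\eps^2}{16\rho},\qquad\sum_pD_p\le\Delta,\qquad
\sum_p\sqrt{D_p}\le\frac{8\sqrt\rho\,B}\eps+12k^{1/4}\sqrt{\kappa\rho}\,R .
\end{equation}
If $m=0$ and $\kappa\ge2$, then $P=O(\sqrt k\,\kappa\log\kappa)$.
\end{proposition}
\begin{proof}
Let $e_p=F_{T_p}(x_p)-F^*\ge0$. If stage $p$ does not stop, then \eqref{eq:inner} and Lemma~\ref{lem:gain} give
\[
D_p=e_p-e_{p+1}\ge F_{T_p}(x_p)-F(x_p)\ge\max\Big\{\frac{\eps^2}{16\rho},\ \frac{\eps\,\tau_{T_p}(x_p)}8\Big\}.
\]
Since $e_0\le\Delta$, this proves termination and the first two bounds in \eqref{eq:sums}. It also gives $F(x_p)\le F(x^{(0)})$, so $\|x_p\|\le R$. By \eqref{eq:inner} and the stopping test, $(\clip_{T_P}(x_P),T_P)$ is a witness for $x_P$.

If $e_p\ge2B$, Lemma~\ref{lem:gap} gives $\tau_{T_p}(x_p)\ge e_p/(4\rho\sqrt kR)$. Hence $D_p\ge\omega(e_p)$, where
\[
\omega(e)=\frac{\eps^2}{16\rho}\quad(e<2B),\qquad
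\omega(e)=\max\Big\{\frac{\eps^2}{16\rho},\ \frac e{32\sqrt k\,\kappa}\Big\}\quad(e\ge2B).
\]
The function $\omega$ is nondecreasing, so $\omega\le D_p$ on the interval $[e_{p+1},e_p]$, whose length is $D_p$. Therefore
\[
\sum_p\sqrt{D_p}\le\int_0^{e_0}\frac{de}{\sqrt{\omega(e)}},\qquad P\le\int_0^{e_0}\frac{de}{\omega(e)} .
\]
Lemma~\ref{lem:gap} also gives $e_0\le B+\rho R^2$. Splitting at $2B$, the first integral is at most
\[
\frac{8\sqrt\rho\,B}\eps+\int_0^{\rho R^2}\Big(\frac{32\sqrt k\,\kappa}e\Big)^{1/2}de ,
\]
which proves \eqref{eq:sums}. For $m=0$ and $\kappa\ge2$ the second is at most $32\kappa+32\sqrt k\,\kappa\log\frac{1+\kappa}2$.
\end{proof}

\section{Accelerated algorithms for constrained sparse optimization}\label{sec:acc}
\subsection{Overview of accelerated methods for small gradients}

In view of \eqref{eq:sums}, we want a subroutine whose cost is proportional to the square root of the decrease it achieves. Methods designed to make the gradient small have this property. We use the FISTA-G scheme of Lee, Park and Ryu \cite{LPR}, which extends OGM-G of Kim and Fessler \cite{KF}. A proximal term handles $m>0$, as in \cite{KMM}.

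For $t\ge1$ set $\theta_t=2$ and $\beta_1=0$. For $i=t-1,\dots,1$ set
\[
\theta_i=1+\sqrt{1+\theta_{i+1}^2-\theta_{i+1}},\qquad\beta_{i+1}=\frac{\theta_{i+1}-1}{\theta_i}.
\]
A \emph{block of length $t$} from $z\in C$ starts at $z_0=z_{-1}=z$. With $h=f_T+\frac m2\|\cdot-z\|^2$ and $\ell=L+m$, it computes
\begin{equation}\label{eq:block}
y_i=z_{i-1}+\beta_i(z_{i-1}-z_{i-2}),\qquad z_i=\proj_C\big(y_i-\nabla h(y_i)/\ell\big),\qquad i=1,\dots,t.
\end{equation}
It returns $z_t$ and
\[
\xi=\nabla f_T(z_t)+\ell(y_t-z_t)-\nabla h(y_t)\in\partial F_T(z_t).
\]
For $m=0$, \eqref{eq:block} is the step \eqref{eq:pdca} from an extrapolated point with $T$ held fixed.

\begin{lemma}\label{lem:block}
We have $F_T(z_t)\le F_T(z)$. If $mt^2\le L$, then
\[
\|\xi\|\le\frac{16}t\sqrt{L\big(F_T(z)-F_T(z_t)\big)} .
\]
\end{lemma}

For $m=0$ this is essentially the estimate of \cite{LPR}. We need it with $F_T(z_t)$ in place of the optimal value, so a proof is given in Appendix~\ref{app:block}.

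\subsection{Proposed algorithm}

The \emph{accelerated PDCA} is Algorithm~\ref{alg:outer} with Algorithm~\ref{alg:inner} as its subroutine. It does not need to know $R$ or $\Delta$.

\begin{algorithm}[h]
\caption{Accelerated subroutine for \eqref{eq:inner}}\label{alg:inner}
\begin{algorithmic}
\STATE $\bar t=\lfloor\sqrt{L/m}\rfloor$, with $\bar t=\infty$ if $m=0$.
\FOR{$j=0,1,\dots$}
\STATE Run a block of length $\min\{2^j,\bar t\}$ from $z$, and replace $z$ by its output.
\STATE If $\|\xi\|\le\eps/2$, return $z$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:acc}
Under Assumption~\ref{as}, the accelerated PDCA returns an $\eps$-stationary point $x$ of \eqref{eq:P} with $F(x)\le F(x^{(0)})$. The number of oracle calls is $O(1+L\Delta/\eps^2)$, and it is also
\begin{equation}\label{eq:main}
O\bigg(1+\frac{LR}\eps+\sqrt{\frac L\rho}\,k^{1/4}\kappa^{3/2}
+\frac{\sqrt{Lm}\,\Delta+\sqrt{L\rho}\,mR^2}{\eps^2}\bigg).
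\end{equation}
In particular, it is $O(k^{1/4}\kappa^{3/2})$ if $m=0$, $L_\phi\le2\rho$ and $\kappa\ge1$.
\end{thm}
\begin{proof}
Consider one run of Algorithm~\ref{alg:inner}, and let $D$ be the decrease of $F_T$ after its first block. By Lemma~\ref{lem:block}, a block of length $t$ that fails the test decreases $F_T$ by more than $\eps^2t^2/(1024L)$. So the run is finite and its output satisfies \eqref{eq:inner}.

We count the failing blocks after the first. Those shorter than $\bar t$ have distinct powers of two as lengths, so their total length is at most $64\sqrt{LD}/\eps$. Those of length $\bar t$ have total length at most $1024LD/(\eps^2\bar t)\le2048\sqrt{Lm}\,D/\eps^2$. The first block has length one, and the last is at most twice as long as its predecessor. The run therefore costs
\begin{equation}\label{eq:stage}
O\big(1+\sqrt{LD}/\eps+\sqrt{Lm}\,D/\eps^2\big).
\end{equation}

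In stage $0$ we have $D\le\Delta$. The first block is a single projected gradient step, so inequality \eqref{eq:BT} of the appendix, with $u=x_0$, also gives
$D\le\frac{\ell+m}2\|x_0-x^{(0)}\|^2\le6LR^2$. Thus stage $0$ obeys both claimed bounds.

In stage $p+1$ we have $D\le D_p$, and $LD_p/\eps^2\ge1/8$ by \eqref{eq:sums}. Its cost is therefore
\[
O\big(\sqrt{LD_p}/\eps+\sqrt{Lm}\,D_p/\eps^2\big),
\]
which is also $O(LD_p/\eps^2)$. Summing over $p$ with \eqref{eq:sums} and $B=\eps R+2mR^2$ gives both bounds.
\end{proof}

\subsection{Case of small $k$}

For convex $\phi$, the function $F_T$ is strongly convex in all but $k$ coordinates. When $k$ is small, it pays to treat those coordinates by cutting planes.

\begin{thm}\label{thm:cut}
Let Assumption~\ref{as} hold with $m=0$, $L_\phi\le2\rho$ and $\kappa\ge2$, and suppose that $R$ is known. Then each stage of Algorithm~\ref{alg:outer} can be carried out deterministically with $O(k\log^2\kappa)$ oracle calls. Hence an $\eps$-stationary point is found with $O(k^{3/2}\kappa\log^3\kappa)$ calls.
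\end{thm}

The proof is in Appendix~\ref{app:cut}. This theorem counts oracle calls only, since the subroutine also computes centroids in $\R^k$.

\begin{rem}
Run either method repeatedly, halving $\eps$ and starting from the previous output. The outputs are bounded. Their accumulation points are $0$-stationary, because $\cT$ and $N_C$ have closed graphs. This is the conclusion of \cite[Theorem 5]{TTG} for \eqref{eq:P}, and it now comes with a rate. If $m=0$ and $L_\phi\le2\rho$, start from $\kappa=2$. By Proposition~\ref{prop:equiv}, the latest witness after $t$ calls satisfies, for the two methods respectively,
\[
\|y^+-y\|^2=O\big(R^2k^{1/3}\,t^{-4/3}\big)\qquad\text{and}\qquad
\|y^+-y\|^2=O\big(R^2k^3\,t^{-2}\log^6t\big).
\]
\end{rem}

\section{Lower bound}\label{sec:lower}

We allow any deterministic algorithm that knows $n,k,\rho,L_\phi,R,\eps$ and $x^{(0)}$, and learns about $\phi$ and $C$ through oracle calls at arbitrary points.

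\begin{thm}\label{thm:lower}
There is an absolute constant $K$ with the following property. Let $\kappa=\rho R/\eps\ge2$ and
\[
K\log\kappa\le k\le\frac{\kappa^2}{K\log^2\kappa}.
\]
For every deterministic algorithm there is an instance of \eqref{eq:P} satisfying Assumption~\ref{as}, with $n\le2k$, $\phi$ convex, $L_\phi=2\rho$ and $C\subseteq\{x:\|x\|\le R\}$, on which the algorithm does not return an $\eps$-stationary point within
\[
\frac{\min\{k^{3/2}\kappa,\ k^{1/4}\kappa^{3/2}\}}{K\log^{5/2}\kappa}
\]
oracle calls.
\end{thm}

In this range, and up to logarithms, the cutting-plane variant is therefore optimal for $k\le\kappa^{2/5}$, and the accelerated PDCA is optimal for $k\ge\kappa^{2/5}$. At the top of the range the lower bound is $\kappa^2$ up to logarithms. So a bound with an exponent below $2$ must depend on $k$.

The proof is in Appendix~\ref{app:lower}. The set $C$ hides a chain of about $\sqrt k\,\kappa$ index sets, and stationary points occur only at its end. To learn the next index set, an algorithm has to solve a new convex problem hidden in $\phi$. The use of a hidden path comes from lower bounds for local search \cite{Ald}. Each hidden convex problem is a smoothed maximum of the kind used in \cite{NY,GN}. The new part is the coupling of the two through the penalty, which makes their costs multiply.

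\section{Conclusions}

For a convex loss, the DC formulation of \cite{TTG} admits a global accelerated rate over every closed convex set. In the range of Theorem~\ref{thm:lower}, its worst-case deterministic complexity for $L_\phi\le2\rho$ is $\min\{k^{3/2}\kappa,k^{1/4}\kappa^{3/2}\}$ up to logarithms.

Several questions remain. For a loss with $m$ comparable to $L_\phi$, as in sparse principal component analysis, we do not improve the exponent $2$. The lower bound does not cover randomized algorithms, or the weaker notion of criticality that allows convex combinations of the vectors $y_{T^c}$. It is also a worst case over $C$, so particular sets may allow faster methods.

\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}

The function $h$ is convex with $\ell$-Lipschitz gradient. Put $g_i=y_i-z_i$, $d_i=z_i-z_{i-1}$ and $w_i=\beta_id_{i-1}=g_i+d_i$, so that $w_1=0$. The projected gradient inequality \cite[Lemma 2.3]{BT} states that, for all $u\in C$,
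\begin{equation}\label{eq:BT}
\frac{h(z_i)-h(u)}\ell\le\ip{g_i}{z_i-u}+\frac12\|g_i\|^2=\frac12\|y_i-u\|^2-\frac12\|z_i-u\|^2 .
\end{equation}
Let $a_1=1$. For $i\le t$ let $a_{i+1}=a_i\theta_i/(\theta_i-1)$ and $b_i=a_{i+1}-a_i=a_{i+1}/\theta_i$. Since $\theta_i(\theta_i-2)=\theta_{i+1}(\theta_{i+1}-1)$, we have
\begin{equation}\label{eq:coef}
b_t=a_t,\qquad b_{i+1}w_{i+1}=b_id_i,\qquad a_{i+2}\beta_{i+1}^2=a_{i+1}-2b_i\qquad(i<t).
\end{equation}
Add \eqref{eq:BT} with $u=z_{i-1}$ and weight $a_i$ for $i\le t$, and with $u=z_t$ and weight $b_i$ for $i<t$. The left sides sum to $(h(z_t)-h(z_0))/\ell$. Summation by parts and \eqref{eq:coef} give
\[
\sum_{i<t}b_i\ip{g_i}{z_i-z_t}=\sum_{i<t}b_i\ip{d_i}{d_{i+1}}=\sum_{i\le t}b_i\ip{w_i}{d_i}.
\]
Hence the right sides sum to
\begin{align*}
&\sum_{i<t}\Big(a_i\ip{g_i}{d_i}+\frac{a_{i+1}}2\|g_i\|^2+b_i\ip{w_i}{d_i}\Big)
+a_t\Big(\ip{g_t}{d_t}+\frac12\|g_t\|^2+\ip{w_t}{d_t}\Big)\\
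&\qquad=\frac12\sum_{i<t}\Big(a_{i+1}\|w_i\|^2-(a_{i+1}-2b_i)\|d_i\|^2\Big)
+\frac{a_{t+1}}2\|w_t\|^2-\frac{a_t}2\|g_t\|^2 .
\end{align*}
By \eqref{eq:coef} this telescopes to $-\frac{a_t}2\|g_t\|^2$.

Next, $\theta_i\ge\theta_{i+1}+\frac12$, so $\theta_i-1\ge(t-i+2)/2$. Therefore
\[
a_t=\prod_{i<t}\frac{\theta_i(\theta_i-1)}{\theta_{i+1}(\theta_{i+1}-1)}\Big(1-\frac1{(\theta_i-1)^2}\Big)
\ge\frac{\theta_1(\theta_1-1)}2\prod_{j\ge3}\Big(1-\frac4{j^2}\Big)\ge\frac{t^2}{48},
\]
because the infinite product equals $1/6$. It follows that
\[
D:=F_T(z)-F_T(z_t)\ge\frac{\ell t^2}{96}\|g_t\|^2+\frac m2\|z_t-z\|^2\ge0 .
\]
We have $\xi=\ell g_t+\nabla h(z_t)-\nabla h(y_t)-m(z_t-z)$, and the map $x\mapsto x-\nabla h(x)/\ell$ is nonexpansive. Using $\ell\le2L$ and $mt^2\le L$,
\[
\|\xi\|\le\ell\|g_t\|+m\|z_t-z\|\le\frac{\sqrt{192LD}}t+\sqrt{2mD}\le\frac{16\sqrt{LD}}t .
\]
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:cut}}\label{app:cut}

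Consider a stage with input $(T,z)$, and let $\hat x$ minimize $F_T$. Since $F_T(z)\le F(x^{(0)})$, both $z$ and $\hat x$ have norm at most $R$. For $w$ in the $k$-dimensional space $\R^T$ of vectors supported on $T$, put
\[
X(w)=\argmin_{x\in C}\{\phi(x)+\rho\|x-w\|^2\},\qquad G(w)=w-X(w)_T .
\]
The optimality conditions give $2\rho G(w)\in\partial F_T(X(w))$, and $X(\hat w)=\hat x$ for $\hat w=\hat x_T$. As a proximal map, $X$ is firmly nonexpansive. Thus $\ip{X(w)_T-\hat w}{w-\hat w}\ge\|X(w)_T-\hat w\|^2$, which is equivalent to
\begin{equation}\label{eq:coco}
\ip{G(w)}{w-\hat w}\ge\|G(w)\|^2 .
\end{equation}

Let $r=10^{-5}R/\kappa^2$ and $\zeta=r^2/(24R)$. We run the center-of-gravity method \cite{NY} from the ball of radius $2R$ in $\R^T$. At the current centroid $w$ we have $\|w-\hat w\|\le3R$ and $\|X(w)-z\|\le5R$. The projected gradient map with step $1/L$ for the problem defining $X(w)$ is a contraction with factor $1-2\rho/L\le\frac12$. So $O(\log\kappa)$ calls give a point $\tilde x$ with $\|\tilde x-X(w)\|\le\zeta$.

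Put $\tilde G=w-\tilde x_T$. If $\|\tilde G\|>r$, intersect the current body with $\{w':\ip{\tilde G}{w'-w}\le0\}$. By \eqref{eq:coco},
\[
\ip{\tilde G}{w-\hat w}\ge(\|\tilde G\|-\zeta)^2-3R\zeta\ge\|\tilde G\|^2/8 .
\]
Hence the ball of radius $r/8$ about $\hat w$ survives every cut. A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume \cite{Gru}. So $\|\tilde G\|\le r$ occurs within $O(k\log\kappa)$ cuts.

At that point $\|G(w)\|\le2r$ and $\|X(w)-\hat x\|\le3R$, so $F_T(X(w))\le F_T(\hat x)+12\rho rR$ by convexity. Take one projected gradient step for $F_T$ from $\tilde x$. By \eqref{eq:BT} with $u=X(w)$, the result $x'$ satisfies
\[
F_T(x')\le F_T(X(w))+L\zeta^2/2\le F_T(\hat x)+13\rho rR .
\]
Finally, run a block of length one from whichever of $x'$ and $z$ has the smaller value of $F_T$. Lemma~\ref{lem:block} gives $\|\xi\|\le16\sqrt{52\rho^2rR}\le\eps/2$, so \eqref{eq:inner} holds. The total count follows from Proposition~\ref{prop:outer}.
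\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

After rescaling the variables and the objective, we may assume that $\rho=\frac12$, $R=7\sqrt k$ and $\eps=7\sqrt k/(2\kappa)$. Put
\begin{gather*}
a=\lceil5000\log\kappa\rceil,\qquad d=16\lfloor k/64\rfloor,\qquad\beta=256a\eps,\qquad\eta=50\beta,\\
M=\Big\lfloor\frac1{4\eta}\Big\rfloor,\qquad J=\Big\lfloor\frac d{16a}\Big\rfloor,\qquad N=MJ,\qquad
q=\min\big\{d,\lfloor(5000\beta)^{-1/2}\rfloor\big\}.
\end{gather*}
For large $K$, the hypothesis gives $d\ge32a$ and $\beta\le1/5000$. Then $Nq\le\kappa^4$ and
\[
Nq=\Omega\Big(\frac k{a^2\eps}\min\{k,(a\eps)^{-1/2}\}\Big)
=\Omega\Big(\frac{\min\{k^{3/2}\kappa,\ k^{1/4}\kappa^{3/2}\}}{\log^{5/2}\kappa}\Big).
\]
It suffices to defeat an algorithm that makes exactly $Nq$ calls.

We use Hoeffding's inequality \cite{Hoe} in two forms.
\begin{itemize}
\item The mean of $a$ numbers sampled without replacement from a population in an interval of length $5$ falls more than $\frac18$ below the population mean with probability at most $e^{-a/800}$.
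\item If $b$ is uniform on $\{\pm d^{-1/2}\}^d$ and $g$ is fixed, then $\ip bg>\|g\|/2$ has probability at most $e^{-d/8}$.
\end{itemize}

\paragraph{Step 1: the constraint set.}
Let $n=k+3d/4$, and write a point of $\R^n$ as
\[
x=\Big(u,\ 5\cdot\one+\big(b,\,v,\,w,\,\tfrac z{5d},\,r\big)\Big),\qquad u,b,v\in\R^d,\quad w\in\R^q,\quad z\in\R .
\]
The block $r$ fills the remaining coordinates. The $k-d/4$ coordinates outside $u$ are called \emph{auxiliary}. Put $\hat u=u-8\eps v$. Let $X$ be the compact convex set defined by
\[
u\in[1,3]^d,\quad\|b\|\le1,\quad v\in[0,1]^d,\quad\one^\top v\le a,\quad
\|w\|_\infty\le q^{-1/2},\quad|z|\le5d,\quad r=0 .
\]

The hidden data include unit vectors $b_0,\dots,b_N\in\R^d$ and sets $A_1,\dots,A_N\subseteq\{1,\dots,d\}$ of size $a$. For $s\ge1$, let $\pi(s)$ be the largest multiple of $M$ smaller than $s$. Define
\[
S_0=\emptyset,\qquad S_s=S_{\pi(s)}\cup A_s,
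\]
where $A_s$ will be disjoint from $S_{\pi(s)}$. The sets $S_0\subseteq S_M\subseteq\dots\subseteq S_N$ are nested. Moreover,
\begin{equation}\label{eq:sets}
|S_s|\le d/16,\qquad|S_s\triangle S_{s+1}|\le2a,\qquad S_{s+1}\subseteq S_s\cup A_{s+1}.
\end{equation}
Let
\begin{gather*}
\Gamma=\{(c,c')\in\R^d\times\R^d:\ c\in[-1,4]^d,\ \one^\top c\ge d/2,\ \|c'\|\le1\},\\
H_s(c,c')=-s\eta+\ip c{\one+\one_{S_s}}+\ip{c'}{b_s},\qquad V_t=\min_{0\le s\le t}H_s .
\end{gather*}
Let $E_t$ be the set of $x\in X$ such that
\begin{equation}\label{eq:E}
z+\ip c{\hat u}+\ip{c'}b\ge V_t(c,c')\qquad\text{for all }(c,c')\in\Gamma .
\end{equation}
For $s\le t$ and any $v,w$ allowed in $X$, the point with $r=0$ and
\begin{equation}\label{eq:atom}
(\hat u,b,z)=(\one+\one_{S_s},\,b_s,\,-s\eta)
\end{equation}
belongs to $E_t$.

Let $x^{(0)}$ be the point with $z=5d$ and $u,b,v,w,r$ all zero. It is $k$-sparse. Put $C_t=\conv(E_t\cup\{x^{(0)}\})$. These compact convex sets increase with $t$, and the instance uses $C=C_N$. On $C$, the coordinates of $u$ lie in $[0,3]$ and the auxiliary coordinates lie in $[4,6]$. Hence $\|x\|^2\le9d+36k\le R^2$.

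\paragraph{Step 2: the loss.}
For each $t<N$, the hidden data also include an ordering $j_{t,1},\dots,j_{t,q}$ of $\{1,\dots,q\}$ and signs $\sigma_{t,i}$. Let $\psi(b,v,w)$ be the maximum of the convex \emph{pieces}
\begin{align*}
\psi_*&=10\|b\|+\|v\|_\infty+4\sqrt q\,\|w\|_\infty,\\
\psi_{t,i}&=20\ip{b_t}b+\|v\|_\infty+4\sqrt q\,\sigma_{t,i}w_{j_{t,i}}-i/q&&(0\le t<N,\ 1\le i\le q),\\
\psi'_{t,j}&=20\ip{b_t}b-v_j-2&&(0\le t<N,\ j\in A_{t+1}).
\end{align*}
Each piece is $25\sqrt q$-Lipschitz, and $20$-Lipschitz in $b$. Define
\[
\Psi(\cdot)=\min_p\Big\{\beta\psi(p)+\frac12\|p-\cdot\|^2\Big\},\qquad\phi(x)=z+\Psi(b,v,w).
\]
Then $\phi$ is convex with $1$-Lipschitz gradient. The minimizer defining $\Psi$ lies within distance $25\beta\sqrt q$ of the argument. Since $\beta q\le1/5000$,
\begin{equation}\label{eq:env}
\beta\psi-\beta/16\le\Psi\le\beta\psi,\qquad\|\nabla_b\Psi\|\le20\beta .
\end{equation}
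Within that distance, the difference of two pieces changes by at most $1250\beta q<1/q$. This gives the following locality property. If new pieces lie at least $1/q$ below the current maximum at a point, adding them changes neither $\Psi$ nor $\nabla\Psi$ at that point.

\paragraph{Step 3: answering the calls.}
Divide the calls into rounds $t=0,\dots,N-1$ of $q$ calls each. Initially only $\psi_*$ is present.

At the $i$-th call of round $t$, let $j_{t,i}$ maximize $|w_j|$ over the indices not yet used in this round, where $w$ belongs to the query point. Choose $\sigma_{t,i}$ with $\sigma_{t,i}w_{j_{t,i}}\ge0$, and add the piece $\psi_{t,i}$. Answer with the current loss and with $\proj_{C_t}$.

We also record a pair in $\Gamma$ for this call. Let $g$ be the query point minus its projection. Let $\Lambda(x,c,c')$ be the left side of \eqref{eq:E} minus its right side. The concave constraint $\min_\Gamma\Lambda(x,\cdot)\ge0$ has a Slater point in $X$, obtained by increasing $z$ in \eqref{eq:atom}. The function $\Lambda$ is affine in $x$ and convex in $(c,c')$. So Lagrange duality and the minimax theorem give a multiplier $\mu\ge0$ with
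\[
\max_{x\in E_t}\ip gx=\min_{(c,c')\in\Gamma}\ \max_{x\in X}\big\{\ip gx+\mu\Lambda(x,c,c')\big\}.
\]
Record a minimizing pair $(c,c')$. Every $x\in X$ that satisfies the inequality \eqref{eq:E} for this one pair has $\ip gx\le\max_{E_t}\ip g\cdot$. Consequently, if $V_N(c,c')=V_t(c,c')$, then $\ip g\cdot$ has the same maximum on $C_N$ as on $C_t$. In that case the returned projection is also correct for $C_N$.

Before round $s$, and once more with $s=N$ after the algorithm has produced its output, we make two choices.
\begin{enumerate}[(i)]
\item Choose $b_s$ with $\ip{b_s}b\le\|b\|/2$ for every earlier vector $b=b_{s'}$ and for the block $b$ of every earlier query. For $s=N$, require this also for the block $b$ of the output. There are at most $3\kappa^4$ conditions, so Hoeffding's inequality shows that a choice exists.
\item If $s\ge1$, choose $A_s$ outside $S_{\pi(s)}$ with $\ip c{\one_{A_s}}\ge a/8$ for every recorded pair, and add the pieces $\psi'_{s-1,j}$. The entries of such a $c$ outside $S_{\pi(s)}$ sum to at least $d/2-4d/16$, so their mean is at least $\frac14$. Since $\kappa^4e^{-a/800}<1$, a choice exists.
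\end{enumerate}

All answers are correct for the final instance. For a pair recorded in round $t$ and any $s>t$,
\[
H_s-H_{\pi(s)}\ge-M\eta+a/8-2\ge0 .
\]
By induction on $s$, $V_N=V_t$ at that pair, which settles the projections. Now consider the $i$-th query of round $t$. The pieces $\psi_{t,i'}$ with $i'>i$ and the pieces $\psi'_{t,j}$ are at most $\psi_{t,i}-1/q$ there. By (i), all pieces with first index $s>t$ are at most $\psi_*-1/q$ there. The locality property settles the values and gradients.

\paragraph{Step 4: a stationary point lies near one of the points \eqref{eq:atom}.}
Let $x\in C$ be $\eps$-stationary with witness $(y,T)$. Since $\|x-y\|\le\eps$, the set $T$ contains all auxiliary coordinates and exactly $d/4$ coordinates of $u$. Definition~\ref{def} gives a vector $e$ with $\|e\|\le2\eps$ such that
\begin{equation}\label{eq:VI}
\ip{\nabla\phi(x)+x_{T^c}+e}{x'-x}\ge0\qquad(x'\in C).
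\end{equation}
The coefficient of $z$ in this linear functional is some $\theta\in[1-\eps,1+\eps]$. Put
\[
c=(u_{T^c}+e_u)/\theta,\qquad c'=(\nabla_b\Psi+e_b)/\theta .
\]
After division by $\theta$, the functional is $z+\ip c{\hat u}+\ip{c'}b$ plus terms that do not involve $(\hat u,b,z)$. We have
\[
|c_j|\le3\eps\ \ (j\in T),\qquad|c_j|\le3.1\ \ (\text{all }j),\qquad\|c'\|\le21\beta<1 .
\]
Since $5d>3.1d+1$, the functional is larger at $x^{(0)}$ than at the point \eqref{eq:atom} with $s=0$, $v=0$ and $w=0$. So its minimizer $x$ lies in $E_N$. Then $u\ge\one$, so $c_j\ge0.9$ for $j\notin T$, and $(c,c')$ is an interior point of $\Gamma$.

Apply \eqref{eq:VI} to the points \eqref{eq:atom} with the same $v,w$ as $x$. This shows that \eqref{eq:E}, with $t=N$, is an equality at $(c,c')$. Hence $(\hat u,b)$ is a supergradient of the concave function $V_N$ at $(c,c')$. Call $s$ \emph{active} if $H_s(c,c')=V_N(c,c')$. We obtain
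\[
(\hat u,b)=\sum_{s\text{ active}}\alpha_s(\one+\one_{S_s},\,b_s),\qquad\alpha_s\ge0,\qquad\sum_s\alpha_s=1 .
\]

We now use $6a\eps+42\beta<\eta\le\frac1{100}$. If $s\ge1$ and $A_s\not\subseteq T$, then
\[
H_s-H_{\pi(s)}\ge-\tfrac14+0.9-3a\eps-42\beta>0 .
\]
So every active $s\ge1$ has $A_s\subseteq T$. If $s<s'$ and $S_s\triangle S_{s'}\subseteq T$, then \eqref{eq:sets} gives
\begin{equation}\label{eq:later}
H_{s'}-H_s\le(s'-s)(6a\eps-\eta)+42\beta<0 .
\end{equation}
Hence each of the $J$ values of $\pi$ belongs to at most one active $s\ge1$. The union of the active sets $S_s$ therefore has at most $|S_N|+Ja\le d/8$ elements.

It follows that $\hat u_i=1$ for at least $d/8$ indices $i\in T$. One of them has $v_i\le8a/d\le\frac14$, so $u_i\le1+2\eps$. Since $T\in\cT(y)$ and $\|x-y\|\le\eps$, we conclude that
\begin{equation}\label{eq:thr}
u_j\le1+4\eps\qquad(j\notin T).
\end{equation}

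Let $t$ be the largest index with $S_t\subseteq T$. By \eqref{eq:later}, every active $s\ne t$ has $S_s\not\subseteq T$, and hence $S_{\pi(s)}\not\subseteq T$. If there are such $s$, the nested sets $S_{\pi(s)}$ share an index $j\notin T$. Then $u_j\ge\hat u_j\ge1+\sum_{s\ne t}\alpha_s$. By \eqref{eq:thr}, in all cases $\alpha_t\ge1-4\eps$, and so
\begin{equation}\label{eq:key}
\|b-b_t\|\le8\eps .
\end{equation}

\paragraph{Step 5: the index $t$ equals $N$.}
Suppose that $t<N$. Define $x'$ by keeping $(\hat u,b,z)$ and setting
\[
v'=\one_{A_{t+1}},\qquad w'_{j_{t,i}}=-\sigma_{t,i}/\sqrt q\quad(1\le i\le q).
\]
Since $\hat u\in[1,2]^d$, we have $x'\in E_N$. Also $\|x'-x\|\le2+2\sqrt{2a}\le a$.

Let $\gamma=20\ip{b_t}b$. By \eqref{eq:key} and (i), $\gamma\ge19$ and $20\ip{b_s}b\le11$ for $s\ne t$. At $(b,v',w')$, the pieces with first index $t$ are at most $\gamma-3$, and all other pieces are at most $16\le\gamma-3$. By \eqref{eq:env}, $\Psi(b,v',w')\le\beta(\gamma-3)$. Inequality \eqref{eq:VI} and convexity of $\Psi$ give
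\[
\Psi(b,v,w)\le\Psi(b,v',w')+8\eps\ip{u_{T^c}}{v'-v}+2a\eps\le\beta(\gamma-3)+26a\eps\le\beta(\gamma-3)+\beta/8 .
\]
For $j\in A_{t+1}$, the piece $\psi'_{t,j}$ and \eqref{eq:env} give
\[
\Psi(b,v,w)\ge\beta(\gamma-v_j-2)-\beta/16 .
\]
Thus $v_j\ge\frac34$, and $u_j\ge1+6\eps$. By \eqref{eq:thr}, $A_{t+1}\subseteq T$. Then $S_{t+1}\subseteq T$ by \eqref{eq:sets}, contrary to the choice of $t$.

So $t=N$. By \eqref{eq:key}, every $\eps$-stationary point satisfies $\ip{b_N}b\ge1-8\eps>\|b\|/2$. By choice (i), the output of the algorithm does not.
\hfill$\square$

\end{document}
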